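# Learning to Act without Perfect Recall: A Hint-Elimination Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds for sequential decisions with independent inputs usually assume perfect recall: each decision sees everything that earlier decisions saw. Policies with a finite context window violate this assumption, as do teams of agents with separate sensors. Backward induction is then unavailable, and the general bounds for product distributions grow with the support size of the inputs. We determine the worst-case sample complexity of this setting in three steps. First, we show that a decision can be eliminated by attaching finitely many sampled *hints* to less informed decisions. Second, we prove that forgetting is expensive. Hiding one input from the last of $T$ decisions raises the sample complexity from polynomial to exponential in $T$, and windows of length $r$ with $A$ actions require $\Omega((\log A)^{2^r})$ samples. Third, we give a learner, SEAL, that matches this bound whenever each decision sees at most $r$ inputs, for arbitrary input spaces and bounded rewards. For fixed $r$, accuracy and number of decisions (at least $r+1$), the worst-case sample complexity is therefore $\Theta((\log A)^{2^r})$. We also show that the worst-case exponent of the inverse accuracy is $\Theta(2^r)$, and that only perfect recall permits the classical rate $O(\log A)$.

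## 1 Introduction

Many problems in pricing, inventory control and resource allocation are driven by independent random inputs. The reward is a known function of the inputs and actions, and only the input distributions must be learned. Guo et al. (2021) asked which sample complexity guarantees follow from independence alone. They proved a bound for all problems that is linear in the support size of the inputs, and a support-free bound for strongly monotone problems. If the agent remembers everything it has observed, neither restriction is needed, because backward induction can be run on sampled inputs (Kearns et al., 2002).

Many policies, however, do not remember everything. A sequence model or a streaming controller sees a window of recent inputs, and the members of a team read different sensors. In such non-classical information structures (Witsenhausen, 1971), each of two decisions may know something that the other does not. To our knowledge, the sample complexity has remained open for general overlapping information sets, including sliding windows.

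There are three obstacles. First, on infinite input spaces the policy class has infinite VC dimension, so uniform convergence fails. Second, the best action of one decision depends on the entire policy of another, which rules out ordinary backward induction. Third, counting actions gives a lower bound of order only $\log A$, which turns out to be far from the truth. Appendix A reviews the related work.

We make the following contributions.

**Eliminating Decisions with Sampled Hints.** We replace a maximally informed decision by a sampled best response. The information that this response needs is supplied by new, less informed decisions with finite action sets (Theorem 1).

**Characterization of the Cost of Forgetting.** One forgotten input can make the sample complexity exponential in the horizon (Theorem 2). Windows of length $r$ force the exponent $2^r$ on $\log A$ (Theorem 3). The exponent of the inverse accuracy can also be exponential in the number of observed inputs (Theorem 4).

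**A Support-Free Learner with the Optimal Exponent.** Repeated elimination gives a learner for every information structure (Theorem 5). Its dependence on $A$ matches both Theorems 2 and 3. For two agents with separate inputs, we also determine the joint dependence on $A$ and the accuracy, up to logarithmic factors (Theorem 6).

## 2 Decision Problems with Arbitrary Information Structures

### 2.1 Information Structures

The inputs $\xi=(\xi_1,\dots,\xi_n)$ are independent and take values in standard Borel spaces. There are $K$ decisions. Decision $k$ observes $\xi_{S_k}=(\xi_i)_{i\in S_k}$ and selects one of at most $A\ge2$ actions. We call $\mathbf S=(S_1,\dots,S_K)$ the *information structure*, and $\max_k|S_k|$ its *arity*. Two cases are of particular interest:

- *Perfect recall.* The sets $S_k$ are totally ordered by inclusion.
- *Sliding windows.* The structure $\mathbf W_{T,r}$ has $n=K=T$ and $S_t=\{\max(1,t-r+1),\dots,t\}$.

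We write $\log$ for the base-two logarithm, so $\log A$ is the number of bits in an action. This number is large when an action is an allocation, a schedule or a string.

### 2.2 Learning Protocol and Objective

A policy is a tuple $f=(f_1,\dots,f_K)$ of measurable maps, where $f_k$ sends $\xi_{S_k}$ to an action. Given a measurable reward $R(\xi;a_1,\dots,a_K)\in[0,1]$, define
$$V(f)=\mathbb E\,R\big(\xi;f_1(\xi_{S_1}),\dots,f_K(\xi_{S_K})\big),\qquad V^*=\sup_fV(f).$$
Any known system dynamics can be absorbed into $R$.

The learner knows $R$ and $\mathbf S$. It receives independent samples of $\xi$ and returns a policy $\hat f$. The *sample complexity* $N(\mathbf S,A,\varepsilon)$ is the least number of samples with which, for every choice of input spaces and reward, some learner achieves
$$\mathbb E\big[V^*-V(\hat f)\big]\le\varepsilon\quad\text{for every product distribution.}$$

**Remark:** We assume neither finite support nor monotonicity, so the bounds of Guo et al. (2021) do not imply that $N$ is finite. Independence cannot be dropped. Without it, a decision that sees $\xi_1$ and must predict $\xi_2$ faces unrestricted classification.

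## 3 Sampled Hints and the Elimination of a Decision

**Motivation:** Consider a decision that sees $\xi_S$. If it knew the other policies, it could evaluate its actions by completing $\xi_S$ with samples of the remaining inputs. By independence, the same samples are valid for every value of $\xi_S$. This evaluation uses the other policies only through finitely many actions, each a function of the inputs that two decisions share. We treat these actions as new decisions.

### 3.1 The Reduced Problem

Suppose the decisions are indexed by their information sets, which form a family $\mathcal F$ closed under intersection. Let $\mathcal A_U$ be the finite action set of decision $U$. Fix a maximal $S\in\mathcal F$, and let $\mathcal I$ consist of the members of $\mathcal F$ that are incomparable with $S$.

Given samples $\zeta^1,\dots,\zeta^M$ of $\xi$, the *reduced problem* has decisions $\mathcal F\setminus\{S\}$. This family is again closed under intersection. For each $U\in\mathcal I$ and $j\le M$, decision $S\cap U$ outputs a *hint* $h_{U,j}\in\mathcal A_U$ in addition to its old action. The reduced reward is the old reward with the action of $S$ set to
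$$\hat a_S=\arg\max_{a\in\mathcal A_S}\frac1M\sum_{j=1}^MR\Big((\xi_S,\zeta^j_{[n]\setminus S});\ a,\ (a_U)_{U\subsetneq S},\ (h_{U,j})_{U\in\mathcal I}\Big).\tag{1}$$
Ties are broken in a fixed order. The following theorem is proved in Appendix B.

**Theorem 1 (Elimination).** *Every policy of the reduced problem lifts, through Eq. (1), to a policy of the original problem with the same value. Conversely, for every original policy $f$ there is a reduced policy $f'$, depending measurably on the samples, such that*
$$\mathbb E\,V(f')\ge V(f)-\sqrt{\log|\mathcal A_S|/M}.$$

### 3.2 The Overlap Exponent

The sample size $M$ should be proportional to $\log|\mathcal A_S|$. Eliminating $S$ therefore adds a number of bits proportional to $\log|\mathcal A_S|\cdot\log|\mathcal A_U|$ to decision $S\cap U$. The next definition tracks these products.

**Definition 1 (Overlap Exponent).** Let $\mathcal L$ be the family of all intersections of one or more of the sets $S_k$. Starting from the largest sets, define for $S\in\mathcal L$
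$$\chi(S)=\max\Big(\{1\}\cup\big\{\chi(U)+\chi(U'):\ U,U'\in\mathcal L\text{ incomparable},\ U\cap U'=S\big\}\Big).$$
The *overlap exponent* is $\chi(\mathbf S)=\max_{S\in\mathcal L}\chi(S)$.

## 4 Analyzing the Cost of Forgetting

This section shows that the growth caused by hints is unavoidable. Our hard instances store a labeled example in one input. A decision that sees this input could simply copy the label. The reward prevents this by requiring agreement with a decision that does not see the example. Acting optimally then requires a table of all the labels. This table can be much larger than any single action, because it is spread over the values of a policy.

### 4.1 One Forgotten Input

The structure $\mathbf W_{T,T-1}$ differs from perfect recall only in that the last decision does not see the first input. The following bound is proved in Appendix C.

**Theorem 2 (One Forgotten Input).** *For $T\ge2$ and $\varepsilon<1/8$,*
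$$N(\mathbf W_{T,T-1},A,\varepsilon)\ge\frac12\left\lfloor\frac{\log A}{\log(4T)}\right\rfloor^T.$$

**Interpretation.** With $A=16T^2$ actions, at least $2^{T-1}$ samples are needed. If the last decision also sees the first input, polynomially many suffice by Theorem 5. The smaller policy class is thus exponentially harder to learn.

### 4.2 Sliding Windows

Over a longer horizon, each additional position in the window doubles the exponent. The proof is in Appendix D.

**Theorem 3 (Sliding Windows).** *For $r\ge1$, $T\ge2r$ and $\varepsilon<1/8$,*
$$N(\mathbf W_{T,r},A,\varepsilon)\ge\frac12\left\lfloor\frac{\log A}{6^{r+1}}\right\rfloor^{2^r}.$$
*The hard instances use only $r+1$ decisions.*

A similar effect occurs when the action sets are fixed and the required accuracy increases. The proof is in Appendix E.

**Theorem 4 (Dependence on Accuracy).** *For every $r\ge1$ there is a structure $\mathbf S$ of arity $r+2$ such that, for all $A$ and $\varepsilon$,*
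$$N(\mathbf S,A,\varepsilon)\ge\frac12\left(\left\lfloor\frac1{5\sqrt\varepsilon}\right\rfloor\left\lfloor\frac{\log A}{6^{r+1}}\right\rfloor\right)^{2^r}.$$

## 5 SEAL: Sample, Eliminate, And Lift

### 5.1 Algorithm Overview

SEAL applies Theorem 1 until no decision remains. Write $J=|\mathcal L|$.

**Algorithm 1 (SEAL).**

1. Merge decisions that have the same information set. Add a decision with a single action for every other set in $\mathcal L$.
2. While a decision remains:
   - Choose a maximal remaining set $S$, and let $\ell_S=\log|\mathcal A_S|$ for its current action set.
   - Draw $M_S=\max\{1,\lceil J^2\ell_S/\varepsilon^2\rceil\}$ fresh samples.
   - Replace the current problem by the reduced problem.
3. Lift the empty policy through all reductions in reverse order, and return the result.

### 5.2 Sample Complexity Guarantees

The next theorem and its corollary are proved in Appendix F.

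**Theorem 5 (Support-Free Upper Bound).** *For every structure $\mathbf S$ with $K$ decisions and arity $r$, and every $\varepsilon\in(0,1]$, SEAL achieves*
$$N(\mathbf S,A,\varepsilon)\le\left(\frac{4J^4K\log A}{\varepsilon^2}\right)^{\chi(\mathbf S)}.$$
*Moreover, $\chi(\mathbf S)\le2^{\min(r,K-1)}$ and $J\le\min(2^K,K2^r)$.*

**Corollary 1 (Exact Exponents).** *Fix the information structure and $\varepsilon<1/8$, and let $A\to\infty$.*

1. *If $T\ge2r$, then $N(\mathbf W_{T,r},A,\varepsilon)=\Theta((\log A)^{2^r})$. This is the largest order among structures of arity $r$, and also among structures with $r+1$ decisions.*
2. *For $T\ge2$, $N(\mathbf W_{T,T-1},A,\varepsilon)=\Theta((\log A)^T)$.*
3. *If $\mathbf S$ has perfect recall, then $N(\mathbf S,A,\varepsilon)=O(\log A)$. Otherwise $N(\mathbf S,A,\varepsilon)=\Omega(\log^2A)$.*

**Dependence on the Number of Decisions.** For fixed arity, Theorem 5 is polynomial in $K$, $\log A$ and $1/\varepsilon$. It does not depend on the input spaces or on the form of the reward.

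**Dependence on the Accuracy.** For arity $r\ge3$ and sufficiently large fixed $A$, Theorems 4 and 5 place the worst-case exponent of $1/\varepsilon$ between $2^{r-3}$ and $2^{r+1}$. For the smallest non-classical structure we obtain the exact exponent. The proof is in Appendix G.

**Theorem 6 (Two Agents).** *For $\mathbf S=(\{1\},\{2\})$ and $\varepsilon\le1/60$,*
$$\frac{\lfloor\log A\rfloor^2}{7200\,\varepsilon^2}\le N(\mathbf S,A,\varepsilon)\le\widetilde O\!\left(\frac{\log^2A}{\varepsilon^2}\right),$$
*where $\widetilde O$ hides a polynomial in $\log\log A$ and $\log(1/\varepsilon)$.*

## 6 Conclusion

Independent inputs make optimal policies learnable under every information structure, with no dependence on the input spaces. The cost depends on how the information sets overlap. It is linear in the number of action bits under perfect recall, and has degree exactly $2^r$ for windows of length $r$ over a horizon of at least $2r$.

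**Limitations and Future Directions.** For general $r$, the exponent of $1/\varepsilon$ is determined only up to a factor of 16. Theorem 3 needs $\log A$ to be exponential in $r$. For action sets of polynomial size, our lower bound is singly exponential in $r$ and our upper bound is doubly exponential. We do not claim that $\chi(\mathbf S)$ is tight for every individual structure. Finally, SEAL is not computationally efficient. Exact optimization is NP-hard even for two agents and a known distribution (Tsitsiklis and Athans, 1985).

---

# Appendices

## A Related Literature

**Learning on Product Distributions.** Guo et al. (2021) prove that $\widetilde O(nk/\varepsilon^2)$ samples suffice for any problem with $n$ inputs of support size $k$, and that $\widetilde O(n/\varepsilon^2)$ suffice under strong monotonicity. Jin et al. (2024) remove the dependence on $n$ for the single-item prophet problem. Agarwal et al. (2024) and Harada et al. (2026) study adaptive probing with semi-bandit feedback, where a policy remembers all that it has probed. For perfect recall, support-free polynomial bounds go back to sparse sampling (Kearns et al., 2002). We use that case only as a benchmark.

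**Teams and Finite Memory.** Our model is a team decision problem in the sense of Radner (1962). In the common information approach of Nayyar et al. (2013), a coordinator chooses entire functions of the agents' private information. A hint specifies such a function at one sampled point. Kara and Yüksel (2022) bound the approximation error of finite windows. We study the cost of learning the best policy for a given window.

**Sampling for Dense Problems.** Guessing an optimal solution on a sample and best-responding to it is the exhaustive sampling method of Arora et al. (1995) and Goldreich et al. (1998). Related arguments apply to dense constraint satisfaction (Alon et al., 2003) and free games (Aaronson et al., 2014). These problems correspond to arity one. For overlapping coordinates, Karpinski and Markó (2015) give tower-type bounds for estimating a broad class of hypergraph parameters. We make exhaustive sampling recursive by treating the guesses as decisions. Our error analysis sums local Jensen gaps and bounds each by a sub-Gaussian maximal inequality, as Lu et al. (2025) do for transition predictions.

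**Interactive Proofs.** The test in Appendix C is a form of the sum-check protocol (Lund et al., 1992). Verifying one entry of a large table against a short random sketch is an idea from Raz (2005) and from streaming proofs (Chakrabarti et al., 2009, 2015). The test in Appendix G is the row-fingerprint protocol from that literature. Replacing long messages recursively by short ones follows proof composition (Arora and Safra, 1998). Our additions are the reduction to learning, a composition that costs one window position per squaring, and its soundness analysis against arbitrary policies.

## B Proof of Theorem 1

**Step 1: Lifting.** Under a reduced policy, every action and hint in Eq. (1) comes from a decision whose information set is contained in $S$. Hence $\hat a_S$ is a function of $\xi_S$. Using this function for decision $S$ and discarding the hints gives an original policy. Its reward equals the reduced reward for every $\xi$.

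**Step 2: Choosing the Hints.** Given $f$, let $f'$ keep the old actions $f_U$ for $U\ne S$ and use the hints
$$h_{U,j}(\xi_{S\cap U})=f_U(\xi_{S\cap U},\zeta^j_{U\setminus S}).$$
Let $Q(\xi_S,a)$ be the conditional expected reward given $\xi_S$ when decision $S$ plays $a$ and the others follow $f$. Then
$$V(f)\le\mathbb E_\xi\max_aQ(\xi_S,a),\qquad V(f')=\mathbb E_\xi\,Q(\xi_S,\hat a_S).$$

**Step 3: Bounding the Jensen Gap.** Fix $\xi_S$, and let $\widehat Q(a)$ be the average in Eq. (1). In its $j$-th summand, every other decision takes the action that $f$ prescribes at $(\xi_S,\zeta^j_{[n]\setminus S})$. Since the inputs are independent, the summands are i.i.d. in $[0,1]$ with mean $Q(a)=Q(\xi_S,a)$.

By Jensen's inequality, $\mathbb E\widehat Q(\hat a_S)=\mathbb E\max_a\widehat Q(a)\ge\max_aQ(a)$. Hoeffding's lemma and the sub-Gaussian maximal inequality then give
$$\max_aQ(a)-\mathbb E\,Q(\hat a_S)\le\mathbb E\max_a\big(\widehat Q(a)-Q(a)\big)\le\sqrt{\frac{\ln|\mathcal A_S|}{2M}}.$$
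Averaging over $\xi_S$ proves the theorem. ∎

## C Proof of Theorem 2

**Step 1: From Tests to Lower Bounds.** Suppose the inputs consist of a pair $(p,b)\in[L]\times\{0,1\}$ and independent uniform *seeds*. The pair is stored in a single input, and so is each seed. The reward is the indicator that a test passes. Let $\operatorname{rej}_f(p,b)$ be the probability, over the seeds, that policy $f$ fails the test.

**Lemma 1.** *Assume the following two properties.*

- *Completeness: for every $\lambda\in\{0,1\}^L$, some policy $f$ has $\operatorname{rej}_f(p,\lambda_p)=0$ for all $p$.*
- *Binding: $\operatorname{rej}_f(p,0)+\operatorname{rej}_f(p,1)\ge\gamma$ for every $f$ and $p$.*

*Then no learner with at most $L/2$ samples achieves accuracy $\varepsilon<\gamma/4$.*

*Proof.* Draw $\lambda$ uniformly. Given $\lambda$, let $p$ be uniform and set $b=\lambda_p$. This defines a product distribution, and $V^*=1$ by completeness. With probability at least $1/2$, a fresh $p$ does not appear in the sample. Conditional on the sample and such a $p$, the bit $\lambda_p$ is uniform and independent of $\hat f$. By binding, the test then fails with probability at least $\gamma/2$. The expected loss is therefore at least $\gamma/4$ for some $\lambda$. ∎

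**Step 2: Constructing the Test.** Let $m=\lfloor\log A/\log(4T)\rfloor$, which we may assume is positive. Take a field $\mathbb F$ whose size $q$ is a power of two in $[2T,4T]$. Identify $[L]$ with $[m]^T$, and let $\alpha_t\in\mathbb F^m$ be the standard basis vector with index $p_t$.

Set $\xi_1=(p,b)$. For $t<T$, let $\xi_{t+1}=y_t$ be a seed in $\mathbb F^m$. Decision $t$ outputs $d_t\in\mathbb F^m$, which requires $q^m\le A$ actions. The test is
$$\langle d_1,\alpha_1\rangle=b,\qquad\langle d_{t+1},\alpha_{t+1}\rangle=\langle d_t,y_t\rangle\quad(1\le t<T).$$

**Step 3: Completeness.** Let $w$ be the $T$-linear form with coefficients $\lambda$. Identifying linear forms with vectors, set
$$d_t=w(y_1,\dots,y_{t-1},\,\cdot\,,\alpha_{t+1},\dots,\alpha_T).$$
This vector depends only on $\xi_1,\dots,\xi_t$, and $d_T$ does not depend on $\xi_1$. All equations hold when $b=\lambda_p$.

**Step 4: Binding.** Fix any policy and any $p$. Run the policy with $b=0$ and $b=1$ on the same seeds, and let $\Delta_t$ be the difference between the two values of $d_t$. Then $\Delta_T=0$.

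If both runs pass, then $\Delta_1\ne0$. Some $t<T$ therefore has $\Delta_t\ne0$ and $\Delta_{t+1}=0$, which forces $\langle\Delta_t,y_t\rangle=0$. Since $\Delta_t$ does not depend on $y_t$, this has probability at most $1/q$ for each $t$. Both runs thus pass with probability at most $T/q\le1/2$. Lemma 1 applies with $\gamma=1/2$ and $L=m^T$. ∎

## D Proof of Theorem 3

We use inputs $1,\dots,2r$ and the $r+1$ windows of length $r$ that they contain. All other inputs are constant, and all other decisions are ignored. Let $m=\lfloor\log A/6^{r+1}\rfloor$, assumed positive, and let $\mathbb F$ have size $q=2^{6\cdot2^r}$.

**Step 1: Contexts and Seeds.** The *root context* is the empty interval located between inputs $r$ and $r+1$. For a context $I$ with $|I|<r$ and a side $\sigma\in\{-,+\}$, the context $I^\sigma$ is obtained by adding the adjacent input on that side. Here $-$ means left.

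The *level* of $I$ is $k=r-|I|$. Extending $I$ by $k$ inputs on side $\sigma$ gives a window $W(I,\sigma)\subseteq[2r]$ of length $r$. A *query* of level $k$ is an element of $(\mathbb F^m)^{2^k}$.

For each context $I$ of level $k\ge1$ and each side $\sigma$, take an independent uniform seed
$$y_{I,\sigma}\in(\mathbb F^m)^{2^{k-1}}.$$
We call it a seed of level $k$, and store it in the input adjacent to $I$ on side $\sigma$. In particular, the window $W(I,-\sigma)$ does not see $y_{I,\sigma}$.

**Step 2: Constructing the Test.** We define a procedure $\mathrm{Open}_{I,\sigma}(d,\alpha)$. It takes a vector $d\in\mathbb F^m$ and a query $\alpha$ of the same level as $I$. It returns an element of $\mathbb F$ or the failure symbol $\bot$.

At level zero, it returns $\langle d,\alpha\rangle$. At level $k\ge1$, it splits $\alpha=(\alpha',\alpha'')$ into halves and reads a *helper* $d'\in\mathbb F^m$ from the decision with window $W(I,-\sigma)$. It then computes
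$$
\begin{aligned}
c_1&=\mathrm{Open}_{I^\sigma,\sigma}(d,\alpha'),\\
c_2&=\mathrm{Open}_{I^{-\sigma},-\sigma}(d',y_{I,\sigma}),\\
c_3&=\mathrm{Open}_{I^{-\sigma},-\sigma}(d',\alpha'').
\end{aligned}\tag{2}
$$
It returns $c_3$ if $c_1=c_2\ne\bot$, and returns $\bot$ otherwise. Each call of positive level in the recursion tree has its own helper.

The procedure is *linear* in the following sense, by induction on the level. Suppose two runs use the same query and seeds and return $c,\tilde c\in\mathbb F$. Then the run on the differences of their vectors and helpers returns $c-\tilde c$.

Now identify $[L]$ with $[m]^{2^r}$, and store $(p,b)$ in input $r+1$. Let $\alpha(p)$ be the corresponding tuple of standard basis vectors. The window $\{1,\dots,r\}$ supplies a vector $d$, and the test is
$$\mathrm{Open}_{\emptyset,-}(d,\alpha(p))=b.$$
At most $3^r$ vectors are supplied in total. Each action therefore needs at most $3^rm\log q=6^{r+1}m\le\log A$ bits.

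**Step 3: Completeness.** Let $I$ have level $k$, and let $w$ be a $2^k$-linear form on $\mathbb F^m$. Define its *sketch* by $\mathrm{Sk}_{I,\sigma}(w)=w$ at level zero, and otherwise by
$$\mathrm{Sk}_{I,\sigma}(w)=\mathrm{Sk}_{I^\sigma,\sigma}\big(w(\,\cdot\,,y_{I,\sigma})\big).$$
If $w$ is a function of $\xi_I$, its sketch is a vector that depends only on $\xi_{W(I,\sigma)}$.

Suppose that $w$ is a function of $\xi_I$ and, if $k\ge1$, that $\alpha$ is a function of $\xi_{I^{-\sigma}}$. We claim that there are helpers, each a function of its supplier's window, for which
$$\mathrm{Open}_{I,\sigma}\big(\mathrm{Sk}_{I,\sigma}(w),\alpha\big)=w(\alpha).$$
This holds at level zero. At level $k\ge1$, put
$$u=w(\,\cdot\,,y_{I,\sigma}),\qquad v=w(\alpha',\,\cdot\,),\qquad d'=\mathrm{Sk}_{I^{-\sigma},-\sigma}(v).$$
The forms $u$ and $v$ are functions of $\xi_{I^\sigma}$ and $\xi_{I^{-\sigma}}$, respectively. Hence $d'$ is a function of $\xi_{W(I,-\sigma)}$. All three queries in Eq. (2) depend only on the inputs in $I^+\cup I^-$, so the induction hypothesis applies to each call. It gives
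$$c_1=u(\alpha')=w(\alpha',y_{I,\sigma})=v(y_{I,\sigma})=c_2,\qquad c_3=v(\alpha'')=w(\alpha).$$
This proves the claim. Applying it at the root to the constant form $w$ with coefficients $\lambda$ proves completeness.

**Step 4: Binding.** An arbitrary policy need not output sketches of multilinear forms. The next lemma makes no such assumption. Write $\eta_k=25\,q^{-2^{-k}}$.

**Lemma 2 (Proof in Appendix D.1).** *Consider a call of level $k$ with vector $d$, query $\alpha$ and output $c$. Let $Y$ collect all seeds of level at most $k$, and let $\theta$ be independent of $Y$. Suppose that $\alpha$ is a function of $\theta$, and that $d$ and all helpers are functions of $(\theta,Y)$. Suppose also that the helper of each call $\mathrm{Open}_{I,\sigma}$ in the recursion does not depend on $y_{I,\sigma}$. Then:*

*(a) $\Pr(d=0,\ c\notin\{0,\bot\})\le\eta_k$.*

*(b) If $\theta=(\theta',\alpha)$ with $\alpha$ uniform and independent of $\theta'$, and $d$ is a function of $(\theta',Y)$, then $\Pr(d\ne0,\ c=0)\le\eta_k$.*

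Fix a policy and $p$, and run the test with $b=0$ and $b=1$ on the same seeds. The root vector is the same in both runs, because its supplier does not see input $r+1$. If both runs pass, linearity shows that their difference has root vector $0$ and output $1$.

By Step 1, the differences of the helpers satisfy the hypothesis of Lemma 2. Part (a) bounds the probability that both runs pass by $\eta_r=25/64<1/2$. Lemma 1 now applies with $\gamma=1/2$ and $L=m^{2^r}$. ∎

### D.1 Proof of Lemma 2

We use induction on $k$. At level zero, the probability in (a) is zero and the probability in (b) is at most $1/q$.

Let $k\ge1$ and $\eta=\eta_{k-1}$. Since $\eta_k=5\sqrt\eta$, we may assume $\eta\le1$. Write $y$ for the seed of the current call. Whenever we apply the induction hypothesis, we move the seeds of level $k$ into $\theta$.

**Step 1: Part (a).** If $d=0$ and $c\notin\{0,\bot\}$, then $c_1=c_2\in\mathbb F$, and one of the following events occurs:

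1. $d=0$ and $c_1\notin\{0,\bot\}$.
2. $d'\ne0$ and $c_2=0$.
3. $d'=0$ and $c_3\notin\{0,\bot\}$.

The first and third events have probability at most $\eta$ each, by (a). The second has probability at most $\eta$ by (b), because $d'$ does not depend on the uniform query $y$. The total is at most $3\eta\le\eta_k$.

**Step 2: The Helper Is Nearly Determined without $\alpha''$.** Assume now the hypotheses of (b). Let $\mathcal E=\{c\ne\bot\}$ and $Z=(\theta',\alpha',Y)$. Make a second run with the same $Z$ and an independent copy of $\alpha''$, and mark its variables with tildes. Both runs have the same $d$.

On $\mathcal E\cap\tilde{\mathcal E}$, we have $c_1-\tilde c_1=c_2-\tilde c_2$. The two runs use the same queries in the first two calls of Eq. (2). By linearity, this common value is the output of both difference calls. The first has vector $0$. The second has vector $d'-\tilde d'$, which does not depend on its query $y$.

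Include both copies of $\alpha''$ in $\theta$. Apply (a) to the first difference call if the common value is nonzero, and (b) to the second if it is zero. This gives
$$\Pr(\mathcal E,\ \tilde{\mathcal E},\ d'\ne\tilde d')\le2\eta.\tag{3}$$

For $v\in\mathbb F^m$, let $\pi_v=\Pr(\mathcal E,\ d'=v\mid Z)$. Let $d^*=d^*(Z)$ maximize $\pi_v$, and put $s=\sum_{v\ne d^*}\pi_v$. Given $Z$, the two runs are independent, so the event in Eq. (3) has conditional probability
$$\sum_v\pi_v\sum_{v'\ne v}\pi_{v'}\ge s\sum_v\pi_v\ge s^2.$$
Consequently,
$$\Pr(\mathcal E,\ d'\ne d^*)=\mathbb E\,s\le\sqrt{2\eta}.\tag{4}$$

**Step 3: Part (b).** If $d\ne0$ and $c=0$, then one of the following events occurs:

1. $d\ne0$ and $c_1=0$.
2. $d'=0$ and $c_2\notin\{0,\bot\}$.
3. $\mathcal E$ holds and $d'\ne d^*$.
4. $d^*\ne0$, and the third call returns $0$ when its vector is $d^*$.

The first event has probability at most $\eta$ by (b), since $d$ does not depend on $\alpha'$. The second has probability at most $\eta$ by (a). The third is bounded by Eq. (4). The fourth has probability at most $\eta$ by (b), since $d^*$ does not depend on $\alpha''$. The total is at most $3\eta+\sqrt{2\eta}\le5\sqrt\eta=\eta_k$. ∎

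## E Proof of Theorem 4

Let $B=\lfloor1/(5\sqrt\varepsilon)\rfloor$ and $m_0=\lfloor\log A/6^{r+1}\rfloor$. We may assume both are positive. Start from the test of Appendix D with $m=Bm_0$, and split each vector into $B$ blocks of length $m_0$.

**Step 1: Shortening the Actions.** Add two independent inputs: $z$, uniform on $\{1,\dots,B\}$, and $z'$, uniform on $\{0,\dots,B\}$. Each old decision now also sees $z$, and outputs only block $z$ of each of its vectors.

The old test uses the vectors only through the inner products $\langle d,\alpha\rangle$ in its calls of level zero. For each such call, let $I$ be the context of its parent and set $U=I^+\cup I^-$. Then $|U|=r+1$. As in Step 3 of Appendix D, both $d$ and $\alpha$ are functions of $\xi_U$. We add three decisions for this call:

- One sees $\xi_U$ and outputs a claimed inner product $c\in\mathbb F$.
- One sees $(\xi_U,z)$ and outputs $(s^-,s^+)\in\mathbb F^2$.
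- One sees $(\xi_U,z')$ and outputs $s\in\mathbb F$.

The arity is $r+2$, and all action sets have size at most $A$.

**Step 2: Constructing the Test.** Writing $d_z$ and $\alpha_z$ for the $z$-th blocks, we check $s^+-s^-=\langle d_z,\alpha_z\rangle$ and the implications
$$z'=z-1\Rightarrow s=s^-,\qquad z'=z\Rightarrow s=s^+,$$
$$z'=0\Rightarrow s=0,\qquad z'=B\Rightarrow s=c.$$
We also run the old test with the claims $c$ in place of the inner products. Completeness follows by reporting the true prefix sums of the block inner products.

**Step 3: Binding.** Given any policy, concatenate its blocks over $z$ to obtain a policy for the old test. Fix the old inputs. If the consistency checks hold for all pairs $(z,z')$, telescoping shows that every claim equals the true inner product.

Hence, whenever the old test fails, the new test fails for at least one of the $B(B+1)$ pairs. The new test is therefore binding with
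$$\gamma=\frac1{2B(B+1)}\ge\frac1{4B^2}.$$
Since $\gamma/4\ge25\varepsilon/16>\varepsilon$, Lemma 1 applies with $L=(Bm_0)^{2^r}$. ∎

## F Proofs of Theorem 5 and Corollary 1

**Step 1: Accuracy.** Fix any policy $f$. Apply Theorem 1 at each elimination, conditional on the earlier samples. This carries $f$ to a policy of the final problem, with expected loss at most
$$\sum_{S\in\mathcal L}\sqrt{\ell_S/M_S}\le\varepsilon.$$
The final problem has only the empty policy, whose lift is the output $\hat f$. Thus $\mathbb EV(\hat f)\ge V(f)-\varepsilon$ for every $f$.

**Step 2: Sample Size.** Put $\ell=K\log A$, $\kappa=J^2/\varepsilon^2$ and $\Lambda=4\kappa J^2\ell$. Action sets only grow until their decision is eliminated. Therefore
$$\ell_S\le\ell+\sum M_U\ell_{U'},$$
where the sum ranges over incomparable pairs with $U\cap U'=S$ and $U$ eliminated before $U'$. There are at most $J^2/2$ such pairs.

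We show, starting from the largest sets, that
$$\ell_S\le\beta_S:=\frac{\Lambda^{\chi(S)}}{2\kappa J^2}.$$
Every $\beta_U$ is at least $2\ell\ge2$. The induction hypothesis thus gives $M_U\le\kappa\beta_U+1\le2\kappa\beta_U$. Since $\chi(U)+\chi(U')\le\chi(S)$,
$$\ell_S\le\ell+\frac{J^2}2\cdot\frac{2\kappa\,\Lambda^{\chi(S)}}{(2\kappa J^2)^2}=\ell+\frac{\beta_S}2\le\beta_S.$$
The total sample size is at most $\sum_S2\kappa\beta_S\le\Lambda^{\chi(\mathbf S)}$.

**Step 3: Bounding the Exponent.** In Definition 1, both $U$ and $U'$ strictly contain $S$. Induction gives $\chi(S)\le2^{r-|S|}$.

Next, let $\nu(S)$ count the indices $k$ with $S\subseteq S_k$. Each $S\in\mathcal L$ is the intersection of these sets $S_k$. Hence $U\supsetneq S$ implies $\nu(U)<\nu(S)$, and induction gives $\chi(S)\le2^{\nu(S)-1}\le2^{K-1}$.

Finally, every member of $\mathcal L$ is determined by a subset of $[K]$ and is contained in some $S_k$. This bounds $J$ and proves Theorem 5.

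**Step 4: The Corollary.** Part 1 follows from Theorems 3 and 5.

For Part 2, the members of $\mathcal L$ are the intervals $[1,t]$ with $t<T$ and $[2,t]$ with $t\le T$, where $[2,1]=\emptyset$. The incomparable pairs are $[1,t]$ and $[2,t']$ with $t'>t$, and their intersection is $[2,t]$. Hence $\chi([1,t])=1$ and $\chi([2,t])=T-t+1$. The overlap exponent is $T$, which matches Theorem 2.

For Part 3, perfect recall gives $\chi(\mathbf S)=1$. Otherwise two information sets are incomparable, and each contains an input missing from the other. Make all remaining inputs constant and apply Theorem 2 with $T=2$. ∎

## G Proof of Theorem 6

Write the inputs as $x\sim P$ and $y\sim Q$, and the two policies as $f(x)$ and $g(y)$.

**Step 1: A Uniform Bound for Best Responses.** For a fixed probability measure $\mu$, define
$$H_g(x)=\max_a\int R(x,y;a,g(y))\,\mu(dy).$$
Since $\|H_g-H_{g'}\|_\infty\le\mu(g\ne g')$, suprema over $g$ may be taken over a countable set.

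Fix points $x_1,\dots,x_N$ with $N\ge2$, and $\tau\in(0,1]$. Draw $M=\lceil\ln(4NA)/(2\tau^2)\rceil$ points from $\mu$. For each $g$, Hoeffding's inequality shows that, with probability at least $1/2$, the sample averages approximate all $NA$ integrals within $\tau$.

Consider a family of policies whose vectors $(H_g(x_i))_{i\le N}$ are pairwise more than $2\tau$ apart in the maximum norm. Some sample is accurate for at least half of them. Those policies must have distinct restrictions to that sample, so the family has size at most $2A^M$. The covering numbers on any $N$ points therefore satisfy $\ln\mathcal N(\tau)=O(\log^2(NA)/\tau^2)$.

Let $\widehat P$ be the empirical measure of $N$ samples from $P$. Symmetrization and the truncated Dudley bound (Srebro et al., 2010) give, for an absolute constant $C$ and every $\delta\in(0,1)$,
$$\mathbb E\sup_g(\widehat P-P)H_g\le C\left(\delta+\frac1{\sqrt N}\int_\delta^1\sqrt{\ln\mathcal N(\tau)}\,d\tau\right).$$
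With $\delta=N^{-1/2}$, this is at most $\rho=O(\log(NA)\log N/\sqrt N)$, uniformly in $\mu$.

**Step 2: The Upper Bound.** Form $\widehat P$ and $\widehat Q$ from $N$ samples. These measures are independent. Take $\mu=\widehat Q$, choose $g_0$ to maximize $\widehat PH_g$, and let $\hat f(x)$ attain the maximum in $H_{g_0}(x)$. Let $\hat g(y)$ be the empirical best response to $\hat f$ on $N$ fresh samples of $x$.

Define $G_f(y)=\max_{a}\int R(x,y;f(x),a)\,P(dx)$. Step 1 also applies to these functions, with the roles of the agents exchanged. Moreover, $PH_{g_0}\le\widehat QG_{\hat f}$ by the choice of $\hat f$. For every fixed policy $(f,g)$,
$$V(f,g)\le\mathbb E\,\widehat PH_{g_0}\le\mathbb E\,PH_{g_0}+\rho\le\mathbb E\,\widehat QG_{\hat f}+\rho\le\mathbb E\,QG_{\hat f}+2\rho.$$
Step 3 of Appendix B gives $\mathbb E\,QG_{\hat f}\le\mathbb EV(\hat f,\hat g)+\sqrt{\log A/N}$. The expected loss is thus $O(\log(NA)\log N/\sqrt N)$, which proves the upper bound.

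**Step 3: Reduction from Noisy Classification.** Let $m=\lfloor\log A\rfloor$ and $\tau=15\varepsilon\le1/4$, and fix $\lambda\in\mathbb F_2^{m\times m}$. The first input is $x=(i,j,b)$, where $(i,j)$ is uniform and $b=\lambda_{ij}$ with probability $1/2+\tau$. The second input $y$ is uniform on $\mathbb F_2^m$. For actions $a,a'\in\mathbb F_2^m$, set
$$R=\frac{6\cdot\mathbf 1\{\langle a,y\rangle=a'_i\}+\mathbf 1\{a_j=b\}}7.$$
Playing row $i$ of $\lambda$ and the vector $\lambda y$ shows that $7V^*\ge6+1/2+\tau$.

For any policy, define $h(i,j)=f(i,j,0)_j$. We claim that
$$7\,\mathbb E[R\mid i,j]\le6+\Pr\big(h(i,j)=b\mid i,j\big).$$
This is immediate if $f(i,j,1)_j=h(i,j)$. Otherwise the two actions differ, so their inner products with $y$ differ with probability $1/2$. Each label has probability at least $1/4$, so the first check fails with probability at least $1/8$. The left side is then at most $6\cdot\frac78+1=6+\frac14$, which proves the claim.

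The loss is therefore at least $2\tau/7$ times the fraction of entries on which $h\ne\lambda$.

**Step 4: The Lower Bound.** Flipping one entry of $\lambda$ changes the law of $N$ samples by a Kullback–Leibler divergence of
$$\frac N{m^2}\cdot2\tau\ln\frac{1+2\tau}{1-2\tau}\le\frac{16N\tau^2}{m^2}.$$
If $N\le m^2/(32\tau^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. For uniform $\lambda$, each entry of $h$ is then wrong with probability at least $1/4$. The expected loss is at least $\tau/14>\varepsilon$ for some $\lambda$. Since $32\tau^2=7200\varepsilon^2$, the lower bound follows. ∎
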